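\documentclass[aps,twocolumn,amsmath,amssymb,nofootinbib]{revtex4-2}

\usepackage{mathtools,amsthm,bbm,bm,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wone}{\mathcal{W}_1}
\newcommand{\relu}{\mathrm{ReLU}}
\providecommand{\Tr}{}
\renewcommand{\Tr}{\operatorname{Tr}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
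\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Latent-Conditioned Quantum Circuits of Logarithmic Size
Approximate Every Distribution over Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An ensemble of quantum states can be generated by a neural network that turns
a random latent variable into the angles of a quantum circuit. Tran, Chinzei,
Endo, and Oshima showed that these latent-conditioned parameterized quantum
circuits (LPQCs) are universal in the $1$-Wasserstein distance, using a circuit
that grows with the accuracy and a network of unspecified size. We determine
how large the model has to be. Let $D=2k2^n-k^2-1$ be the dimension of the set
of $n$-qubit states of rank at most $k$. One fixed circuit with $O(D)$ gates,
driven by a $\tanh$, ReLU, or GELU network of width five and depth
$D\log_2(1/\eps)+O(D)$, approximates every distribution on this set to error
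$\eps$. Only $O(D)$ output weights depend on the target. For ReLU networks we
prove that size $(1-o(1))D\log_2(1/\eps)$ is necessary, even with unbounded
real weights and an architecture chosen for each target. The optimal size for
general mixed states is therefore $\Theta(4^n\log(1/\eps))$, while
constructions that list a catalog of states have size of order $\eps^{-D}$.
The saving requires long weights, and we also determine this trade-off. For
fixed $n$ and weights of $b$ bits, the optimal size of both $\tanh$ and ReLU
models is $\Theta(\eps^{-D}/b)$, from $b$ of order $\log(1/\eps)$ up to the
word length at which the size becomes logarithmic.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Quantum data often come as a population of states, such as the encodings of a
family of molecules or the outputs of a device whose settings fluctuate. A
generative model for such data has to reproduce a probability distribution on
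the space of density operators~\cite{qddpm,mpe,lpqc}.

The direct way to do so is to cover the state space by a finite catalog and to
sample its entries with the right frequencies. This is expensive. A state space
of dimension $D$ needs on the order of $\eps^{-D}$ entries at accuracy $\eps$,
and $D=4^n-1$ for $n$ qubits. The cost appears in the universality theorem for
projected ensembles~\cite{mpe}, which spends a controlled unitary on each
entry. It also appears in approximation rates for classical
generators~\cite{yang,huang}.

Tran, Chinzei, Endo, and Oshima~\cite{lpqc} proposed latent-conditioned
parameterized quantum circuits (LPQCs), in which a neural network (NN) computes
the gate angles from a latent sample. Their Theorem~1 says that, for a positive
continuous prior density on a compact set, every target and every $\eps>0$
admit some LPQC with $1$-Wasserstein error at most $\eps$. The proof again
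passes through a catalog. With $m$ ancillas it yields a bound of
$16^{n+m}\eps^{-2}\operatorname{poly}(n+m)$ gates, and it gives no bound on the
NN.

We show that gates, neurons, and weights together need only number
$O(D\log(1/\eps))$, the logarithm of the catalog size. The circuit is
independent of the target and of the accuracy, and the hidden layers are
independent of the target. For ReLU networks we prove a matching lower bound,
uniformly in $n$ and $\eps$ (Theorem~\ref{thm:main}). The construction uses the
periodicity of rotation gates to read digits out of long weights, an idea known
from NNs with periodic activations~\cite{yz,syz}. It is therefore natural to
ask what remains when the word length is limited. Theorem~\ref{thm:bits}
answers this with matching bounds for both $\tanh$ and ReLU.

\section{Preliminaries}\label{sec:prelim}

Write $\cD$ for the density operators on $\cH_S=\mathbb{C}^{2^n}$, $n\ge1$, and
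$\cD_k$ for those of rank at most $k$, where $1\le k\le 2^n$. The dimension of
$\cD_k$ is
\begin{equation}
D:=2k2^n-k^2-1 .
\end{equation}
It equals $2^{n+1}-2$ for pure states and $4^n-1$ for $k=2^n$, and it always
satisfies $D\ge n+1\ge2$ and $D\ge k2^n/2$. We use the trace distance
$\Delta(\rho,\rho')=\frac12\norm{\rho-\rho'}_1\le1$, also for state vectors.
The distance $\wone(Q,Q')$ is the infimum of $\bbE\,\Delta(\rho,\rho')$ over
couplings of $Q$ and $Q'$. By Kantorovich duality, it is also the supremum of
$\int\psi\,d(Q-Q')$ over $1$-Lipschitz functions $\psi$, which may be taken
with $|\psi|\le1$. We write $\log$ for $\log_2$, $t_+=\max(t,0)$, and $g_\#r$
for the law of $g(\bz)$ when $\bz\sim r$.

\emph{Circuits.---}
A circuit $U(\bth)$ acts on the $n$ system qubits and on $m$ ancillas. It
consists of CNOT gates and $K$ rotations $R_y(\theta)=e^{-i\pi\theta Y}$ or
$R_z(\theta)=e^{-i\pi\theta Z}$, each with its own angle. Angles are thus
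measured in full turns. The output state is
\begin{equation}
\Phi(\bth):=\Tr_A\bigl[U(\bth)\ket0\bra0U(\bth)^\dagger\bigr].
\end{equation}
Adding $1$ to an angle only changes the sign of $U$, and each rotation is
$\pi$-Lipschitz in operator norm. Changing one angle at a time gives
\begin{equation}\label{eq:lip}
\Delta\bigl(\Phi(\bth),\Phi(\bth')\bigr)
\le\pi\sum_{j=1}^K\operatorname{dist}(\theta_j-\theta_j',\bbZ).
\end{equation}
The same bound holds before the ancillas are traced out.

\emph{Networks.---}
An NN is a feedforward network on a directed acyclic graph, with activation
$\sigma$ at its hidden neurons and affine outputs. It is a multilayer
perceptron (MLP) if connections only join consecutive layers. Biases count as
weights. A continuous $\sigma$ is \emph{admissible} if it is of one of two
types:
\begin{itemize}
\item \emph{rectifying}: $\sigma(t)/t$ tends to $1$ as $t\to+\infty$ and to $0$
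as $t\to-\infty$;
\item \emph{sigmoidal}: $\sigma$ has distinct finite limits $\sigma_\pm$ at
$\pm\infty$ and a nonzero derivative at some point.
\end{itemize}
This covers ReLU, GELU, and $\tanh$, the activations compared in
Ref.~\cite{lpqc}.

\emph{Priors.---}
A prior is a probability density $r$ on $\bbR^d$. We call it \emph{regular} if
it is bounded and has bounded support. Every prior allowed in Theorem~1 of
Ref.~\cite{lpqc} is regular. For a regular prior, fix a power of two $R$ such
that $r$ vanishes outside $[-R,R]^d$, and put
\begin{equation}\label{eq:x}
x:=(z_1+R)/(2R)\in[0,1].
\end{equation}
The density of $x$ is bounded by a constant $\Lambda\ge1$. Our constructions
read only $x$.

\emph{The approximation task.---}
An LPQC is a circuit together with an NN $f\colon\bbR^d\to\bbR^K$. It generates
the ensemble $(\Phi\circ f)_\#r$. Different angles may share hidden neurons, as
they do in the experiments of Ref.~\cite{lpqc}. The \emph{size} of an LPQC is
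the total number of gates, hidden neurons, and nonzero weights. Let
$S_\sigma(\eps)$ be the least $S$ such that every probability measure $Q$ on
$\cD_k$ is within $\eps$ in $\wone$ of the ensemble of some LPQC of size at
most $S$. In this definition the circuit, the number of ancillas, and the NN
may all depend on $Q$.

\section{Optimal Universal Approximation Theorem}\label{sec:main}

Our first theorem places no restriction on the weights.

\begin{theorem}[Optimal size of LPQCs]\label{thm:main}
Let $1\le k\le2^n$.

\textup{(a)} There is a circuit on a line of qubits, with $\lceil\log k\rceil$
ancillas, $K\le8D$ rotations, and at most $200D$ nearest-neighbor gates in
total, that has the following property. For every regular prior, admissible
activation, and $\eps\in(0,1)$, there is an MLP $y\colon\bbR^d\to\bbR$ of width
five with $L+1$ hidden layers,
\begin{equation}\label{eq:L}
L=\bigl\lceil D\log(36/\eps)+\log\Lambda\bigr\rceil,
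\end{equation}
such that every probability measure $Q$ on $\cD_k$ satisfies
\begin{equation}
\wone\bigl(Q,(\Phi\circ f)_\#r\bigr)\le\eps,\qquad f(\bz)=y(\bz)\,\bm\omega,
\end{equation}
for some $\bm\omega\in[0,1)^K$. In particular,
$S_\sigma(\eps)\le35(L+1)+248D$.

\textup{(b)} Let $r$ be any prior and $0<\eps\le1/4$. Suppose that every $Q$ on
$\cD_k$ is approximated to error $\eps$ by a ReLU LPQC with at most $N$ hidden
neurons and $G$ gates. Then, with $s=N+G+n+1$,
\begin{equation}\label{eq:NG}
2^Ns^2\log(s/\eps)\ge c_r\,(c/\eps)^D .
\end{equation}
In particular,
\begin{equation}\label{eq:lower}
S_\relu(\eps)\ge D\log\tfrac1\eps-C_r\bigl(D+\log\log\tfrac1\eps\bigr).
\end{equation}
Here $c>0$ is absolute and $c_r,C_r>0$ depend only on $r$.

Consequently, for a regular prior and all $\eps\le\eps_0(r)$,
\begin{equation}
S_\relu(\eps)=\Theta\bigl(k2^n\log(1/\eps)\bigr)
\end{equation}
with absolute implied constants.
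\end{theorem}

\begin{proof}[Proof sketch]
Two steps give the upper bound and two give the lower bound.
\begin{enumerate}
\item \emph{Prescribed masses} (Sec.~\ref{sec:catalog}): we cut $[0,1]$ into
$2^L$ equal cells, regardless of $Q$, and assign a state to each cell so that
the resulting ensemble is close to $Q$.
\item \emph{Periodic lookup} (Sec.~\ref{sec:lookup}): the MLP outputs
approximately $B^i$ on cell $i$, for a suitable base $B$. A rotation by
$\omega B^i$ ignores the first $i$ digits of $\omega$. One weight can therefore
hold the angle of its gate for all cells.
\item \emph{Counting ensembles} (Sec.~\ref{sec:entropy}): a ReLU network is
affine on at most $2^N$ convex regions. However large the weights are, a short
description of each region determines the low Fourier coefficients of the
angles modulo one.
\item \emph{Counting targets} (Sec.~\ref{sec:targets}): a universal family
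needs at least $2^{c_r(c/\eps)^D}$ different descriptions. Comparing the two
counts gives Eq.~\eqref{eq:NG}.\qedhere
\end{enumerate}
\end{proof}
We now carry out these steps.

\subsection{Catalogs with Prescribed Masses}\label{sec:catalog}

We need the metric entropy of $\cD_k$ with constants that do not depend on $n$
or $k$. The proof is a standard volume argument and is given in
Appendix~\ref{appx:geometry}.

\begin{lemma}[Covering and packing]\label{lem:geometry}
For $0<t\le1$, the set $\cD_k$ is covered by at most $(9/t)^D$ balls of radius
$t$ with centers in $\cD_k$. For every $t>0$ it contains at least $(c_0/t)^D$
states at pairwise distance at least $t$, where $c_0>0$ is absolute.
\end{lemma}

The next lemma adapts the greedy decomposition of
Chevallier~\cite{chevallier} to unequal masses.

\begin{lemma}[Prescribed masses]\label{lem:catalog}
Let $A\ge1$ and $D\ge2$. Suppose that, for every $t\in(0,1]$, a compact set
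$\cX\subset\cD$ is covered by at most $(A/t)^D$ balls of radius $t$ centered in
$\cX$. Let $(a_i)$ be a finite probability vector with all $a_i\le a$. For
every probability measure $Q$ on $\cX$ there are $\rho_i\in\cX$ with
\begin{equation}
\wone\Bigl(Q,\sum_ia_i\delta_{\rho_i}\Bigr)\le2A\,a^{1/D}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that all $a_i$ are positive. We transport the mass of $Q$ in
rounds. Before round $i$, the mass not yet transported is
$s_i=\sum_{j\ge i}a_j$. Put $t_i=A(a/s_i)^{1/D}$. If $t_i\le1$, at most $s_i/a$
balls of radius $t_i$ cover $\cX$, so one of them holds untransported mass at
least $a\ge a_i$. If $t_i>1$, any such ball holds all of $s_i\ge a_i$. In
either case, move mass $a_i$ from the ball to its center $\rho_i$. Since
$a_i=s_i-s_{i+1}$ and $s^{-1/D}$ is decreasing, the total cost is at most
\begin{equation*}
\sum_ia_it_i\le Aa^{1/D}\int_0^1s^{-1/D}\,ds\le2Aa^{1/D}.\qedhere
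\end{equation*}
\end{proof}

\subsection{Periodic Lookup}\label{sec:lookup}

The quantum part of the model is the usual state-preparation circuit made of
multiplexed rotations~\cite{mottonen,sbm}. Appendix~\ref{appx:circuit} verifies
the counts.

\begin{lemma}[A fixed circuit]\label{lem:circuit}
On a line of $q$ qubits there is a nearest-neighbor circuit $U(\bth)$, with
$2(2^q-1)$ rotations and at most $50\cdot2^q$ gates, such that $U(\bth)\ket0$
runs through all pure states up to phase.
\end{lemma}

A list of angles is stored in one weight as follows. Given an integer $B\ge2$
and $\vartheta_0,\dots,\vartheta_{M-1}\in[0,1)$, set
\begin{equation}\label{eq:omega}
\omega:=\sum_{i=0}^{M-1}\lfloor B\vartheta_i\rfloor\,B^{-i-1}\in[0,1).
\end{equation}
The fractional part of $\omega B^i$ has the same first base-$B$ digit as
$\vartheta_i$. Hence
\begin{equation}\label{eq:digit}
\operatorname{dist}(\omega B^i-\vartheta_i,\bbZ)\le1/B\qquad(0\le i<M).
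\end{equation}
It remains to compute the multiplier $B^i$. As in the dichotomy lookup of
Ref.~\cite{yz}, we process one binary digit of $i$ at a time.

\begin{lemma}[Exponential staircase]\label{lem:stairs}
Let $\sigma$ be admissible and let the random variable $x\in[0,1]$ have a
density. For all integers $L\ge0$, $B\ge2$, and all $\delta>0$, some MLP $y$ of
width five with $L+1$ hidden layers satisfies
\begin{equation}
\Pr\bigl[\,|y(x)-B^{\lfloor2^Lx\rfloor}|>\delta\,\bigr]\le\delta .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: An exact recursion.} Almost surely $x$ is not a dyadic rational.
Put $x_0=x$, $\beta_\ell=\ind[x_{\ell-1}>\frac12]$, and
$x_\ell=2x_{\ell-1}-\beta_\ell$, so that the $\beta_\ell$ are the binary digits
of $x$. Put $y_0=1$ and
\begin{equation*}
y_\ell=y_{\ell-1}+c_\ell\beta_\ell y_{\ell-1},\qquad c_\ell=B^{2^{L-\ell}}-1,
\end{equation*}
for $1\le\ell\le L$. Then $y_L=B^{\lfloor2^Lx\rfloor}$. With
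$h(x)=\ind[x>\frac12]$, define
\begin{equation*}
F_c(x,\beta,y):=\bigl(2x-h(x),\,h(x),\,y+c\beta y\bigr)
\end{equation*}
on the set $E$ where $x\in(0,1)\setminus\{\frac12\}$, $\beta\in\{0,1\}$, and
$y>0$. Applying $F_0,F_{c_1},\dots,F_{c_L}$ in this order to $(x,0,1)$ gives
$(x_{L+1},\beta_{L+1},y_L)$, and all intermediate triples lie in $E$.

\emph{Step 2: One layer per map.} We claim that on $E$ the map $F_c$ is an
iterated pointwise limit of networks with one hidden layer of five neurons. For
ReLU we have $x=x_+$, $y=y_+$, and
\begin{equation}\label{eq:relu}
\begin{aligned}
h(x)&=\bigl(T(x-\tfrac12)\bigr)_+-\bigl(T(x-\tfrac12)-1\bigr)_+,\\
\beta y&=\bigl(y-T(1-\beta)\bigr)_+,
\end{aligned}
\end{equation}
as soon as $T|x-\frac12|\ge1$ and $T\ge y$. Any other rectifying activation
reduces to this case, because $\sigma(\lambda t)/\lambda\to t_+$ as
$\lambda\to\infty$.

For sigmoidal $\sigma$, fix $t_0$ with $\sigma'(t_0)\ne0$. The quotient
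$[\sigma(t_0+\eta v)-\sigma(t_0)]/[\eta\sigma'(t_0)]$ tends to $v$ as
$\eta\to0$, which gives $x$ and $y$ from one neuron each. A third neuron gives
$\beta\in\{0,1\}$ exactly, since $\sigma$ takes two different values. The last
two give
\begin{align*}
h(x)&=\lim_{T\to\infty}\frac{\sigma(T(x-\frac12))-\sigma_-}{\sigma_+-\sigma_-},\\
\beta y&=\lim_{\eta\to0}\lim_{T\to\infty}
\frac{\sigma\bigl(t_0+\eta y-T(1-\beta)\bigr)-o(\beta)}{\eta\sigma'(t_0)},
\end{align*}
where the offset $o(\beta):=\beta\sigma(t_0)+(1-\beta)\sigma_-$ is affine in
$\beta$.

\emph{Step 3: Composition.} Call a random vector $\ell$-computable if it is a
limit in probability of width-five MLPs with $\ell$ hidden layers evaluated at
$x$. This class is closed under limits in probability. If $V$ is
$\ell$-computable and $g$ is one of the networks in Step~2, then $g(V)$ is
$(\ell+1)$-computable, because $g$ is continuous and consecutive affine maps
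merge. If also $V\in E$ almost surely, taking the limits of Step~2 shows that
$F_c(V)$ is $(\ell+1)$-computable. Since $(x,0,1)$ is $0$-computable, $y_L$ is
$(L+1)$-computable.
\end{proof}

\subsection{Counting Ensembles with Unbounded Weights}\label{sec:entropy}

Equation~\eqref{eq:digit} shows that one weight feeding one rotation can fit
arbitrarily many prescribed values. Counting parameters or sign patterns of the
whole model therefore gives no lower bound. We count the generated laws
directly. The key fact is that a very large slope makes a Fourier coefficient
negligible, so its exact value need not be recorded.

\begin{lemma}[Entropy modulo one]\label{lem:entropy}
Let $u$ be the uniform density on a cube in $\bbR^d$, and let $K\ge1$ and
$0<\delta<1$. The ReLU networks $f\colon\bbR^d\to\bbR^K$ with at most $N$
hidden neurons can be sorted into at most $2^{\mathcal{E}}$ classes,
\begin{equation}
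\mathcal{E}=C_d\,2^N(N+K)^2\log(2K/\delta),
\end{equation}
so that any $f,f'$ in one class satisfy
$\wone((\Phi\circ f)_\#u,(\Phi\circ f')_\#u)\le\delta$ for every circuit with
$K$ rotations.
\end{lemma}

\begin{proof}
We may assume that the cube is $[0,1]^d$ and that there are exactly $N$
neurons. Below, $C_d\ge1$ denotes constants depending only on $d$, and
$e(v)=e^{2\pi iv}$. Let $t\ge1$ and $h\ge(2t+1)^K$ be integers, to be chosen at
the end.

\emph{Step 1: Affine regions.} For a pattern $a\in\{0,1\}^N$, replace the
activation of neuron $i$ by multiplication by $a_i$. The input of that neuron
becomes an affine function $g_{a,i}(\bz)$, and the output of the network
becomes $A_a\bz+\bm b_a$. Let $E_a$ be the set of $\bz\in[0,1]^d$ with
$\ind[g_{a,i}(\bz)>0]=a_i$ for all $i$. It is convex. By induction along the
graph, $\bz\in E_a$ exactly when $a$ is the true activation pattern at $\bz$.
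So the $E_a$ partition the cube, and for $\bxi\in\bbZ^K$,
\begin{equation}\label{eq:fourier}
\int e(\bxi\cdot f)\,u\,d\bz
=\sum_a e(\bxi\cdot\bm b_a)\int_{E_a}e(A_a^{\top}\bxi\cdot\bz)\,d\bz .
\end{equation}

\emph{Step 2: The classes.} For each pattern $a$ we record:
\begin{enumerate}
\item for each $i$, the points of the grid $\{0,\frac1h,\dots,1\}^d$ at which
$g_{a,i}>0$;
\item the residues $\lfloor hb_{a,j}\rfloor\bmod h$ for $j\le K$;
\item whether $(A_a^\top\bxi)_l>v/h$, for all $\bxi\in\bbZ^K$ with
$\norm\bxi_\infty\le t$, all $l\le d$, and all integers $|v|\le h^2$.
\end{enumerate}
Two networks are in the same class if all their records agree.

A list of $J$ affine functions on $\bbR^p$ takes at most $(2J+1)^p$ sign
patterns. This is the standard count of faces in a hyperplane
arrangement~\cite{matousek}, which follows from the recursion
$\phi(J,p)\le\phi(J-1,p)+2\phi(J-1,p-1)$. For each $i$, the first record
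consists of $(h+1)^d$ linear tests on the $d+1$ coefficients of $g_{a,i}$. The
third consists of at most $dh(2h^2+1)$ affine tests on the $Kd$ entries of
$A_a$. The second has $h^K$ possible values. The logarithm of the number of
classes is therefore at most
\begin{equation}\label{eq:classes}
C_d\,2^N(N+K)\log h .
\end{equation}

\emph{Step 3: Fourier coefficients within a class.} Take $f,f'$ in one class,
$\norm\bxi_\infty\le t$, and a pattern $a$. We change the three ingredients of
the corresponding term of Eq.~\eqref{eq:fourier} one at a time.

By the second record, replacing $\bm b_a$ by $\bm b_a'$ changes the term by at
most $2\pi Kt/h$.

By the first record, the indicators $\ind[g_{a,i}>0]$ and $\ind[g_{a,i}'>0]$
agree on the grid. By convexity, they agree throughout every grid cube on whose
vertices they are constant. Every other grid cube has an edge along which the
indicator changes. Each of the $d(h+1)^{d-1}$ axis-parallel grid lines contains
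at most one such edge, and an edge belongs to at most $2^{d-1}$ cubes. These
cubes thus have total volume at most $C_d/h$. Hence replacing $E_a$ by $E_a'$
changes the term by at most $C_dN/h$.

Finally, let $\bm\eta=A_a^\top\bxi$ and $\bm\eta'=A_a'^\top\bxi$. If every
coordinate of $\bm\eta$ lies in $(-h,h]$, the third record gives
$\norm{\bm\eta-\bm\eta'}_\infty\le1/h$, and the two integrals over $E_a'$
differ by at most $2\pi d/h$. Otherwise the same record gives
$|\eta_l|,|\eta_l'|\ge h$ for some $l$. Lines in direction $l$ meet the convex
set $E_a'$ in intervals. Integrating first over $z_l$ bounds both integrals by
$1/(\pi h)$.

Summing over $a$, the values of Eq.~\eqref{eq:fourier} for $f$ and $f'$ differ
by at most
\begin{equation}
\zeta:=C_d\,2^N(N+Kt)/h .
\end{equation}

\emph{Step 4: From Fourier coefficients to $\wone$.} Let $\psi$ be
$1$-Lipschitz on $\cD$ with $|\psi|\le1$, and put $g=\psi\circ\Phi$. The
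Fej\'er kernel $F_t$ of degree $t$ is a probability density on
$[-\frac12,\frac12]$ with $F_t(v)\le1/(4tv^2)$. By the Cauchy--Schwarz
inequality, $\int|v|F_t(v)\,dv\le1/(2\sqrt t)$. Convolve $g$ with $F_t$ in each
variable. By Eq.~\eqref{eq:lip}, the result is uniformly within
$\pi K/(2\sqrt t)$ of $g$. It is a trigonometric polynomial with frequencies
$\norm\bxi_\infty\le t$ and coefficients of modulus at most one. Duality gives
\begin{equation*}
\wone\bigl((\Phi\circ f)_\#u,(\Phi\circ f')_\#u\bigr)
\le\frac{\pi K}{\sqrt t}+(2t+1)^K\zeta .
\end{equation*}
Take $t=\lceil(2\pi K/\delta)^2\rceil$, and take the least $h\ge(2t+1)^K$ for
which the last term is at most $\delta/2$. Then
$\log h\le C_d(N+K)\log(2K/\delta)$, and Eq.~\eqref{eq:classes} proves the
lemma.
\end{proof}

\subsection{Counting Targets}\label{sec:targets}

Uniform measures on subsets of a separated set are the usual witnesses for the
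metric entropy of a Wasserstein space~\cite{berger}. We use sparse subsets, so
that it suffices to dominate most of the prior by a multiple of a uniform
density. For any prior $r$, monotone convergence provides a cube with uniform
density $u$ and a constant $\kappa\ge1$ such that
\begin{equation}\label{eq:dominate}
\int(r-\kappa u)_+\,d\bz\le\tfrac18 .
\end{equation}

\begin{lemma}[Many descriptions are needed]\label{lem:targets}
Let $\cX$ consist of $P$ states at pairwise distance at least $64\eps$. Let
$\cG$ be a family of measurable maps $\bbR^d\to\cD$ such that every probability
measure on $\cX$ is within $\eps$ of $g_\#r$ for some $g\in\cG$. Then every
$(\eps/\kappa)$-net of $\{g_\#u:g\in\cG\}$ in $\wone$ has at least $2^M$
elements, where $M=\lfloor P/(32\kappa)\rfloor$.
\end{lemma}

\begin{proof}
Assume $M\ge1$. For $\tau\in\cX$ let
$\psi_\tau(\rho)=(1-\Delta(\rho,\tau)/(32\eps))_+$. At most one of these
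functions is nonzero at any point. Hence $\sum_\tau\psi_\tau\le1$, and every
sum $\sum_\tau\pm\psi_\tau$ is $1/(16\eps)$-Lipschitz. The vectors
$p(\nu)=(\int\psi_\tau\,d\nu)_{\tau\in\cX}$ therefore satisfy
\begin{equation}\label{eq:pvec}
\norm{p(\nu)-p(\nu')}_1\le\wone(\nu,\nu')/(16\eps).
\end{equation}

Let $Y\subset\cX$ have $M$ elements, and let $Q_Y$ be uniform on $Y$, so that
$p(Q_Y)=\ind_Y/M$. Choose $g\in\cG$ approximating $Q_Y$, and a net element
$\lambda$ within $\eps/\kappa$ of $g_\#u$. Compare $Q_Y$ with $g_\#r$ by
Eq.~\eqref{eq:pvec}, then $g_\#r$ with $\kappa g_\#u$ by
Eq.~\eqref{eq:dominate}, and then $\kappa g_\#u$ with $\kappa\lambda$ by
Eq.~\eqref{eq:pvec}. This gives
\begin{equation*}
\sum_{\tau\in Y}\Bigl(\frac1M-\kappa p_\tau(\lambda)\Bigr)_+
\le\frac1{16}+\frac18+\frac1{16}=\frac14 .
\end{equation*}
So at least half of $Y$ lies in
$Z_\lambda=\{\tau:\kappa p_\tau(\lambda)\ge1/(2M)\}$, a set with at most
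$2\kappa M\le P/16$ elements.

For a fixed $\lambda$, draw the elements of $Y$ at random without replacement.
Any $j$ specified draws all land in $Z_\lambda$ with probability at most
$16^{-j}$. Hence at least half of the draws do so with probability at most
$2^M16^{-M/2}=2^{-M}$. Every $Y$ is served by some $\lambda$, so the net has at
least $2^M$ elements.
\end{proof}

\subsection{Proof of the Main Theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(i) The circuit.} Apply Lemma~\ref{lem:circuit} with
$q=n+\lceil\log k\rceil$. Since $2^q<2k2^n\le4D$, there are $K\le8D$ rotations
and at most $200D$ gates. Every state in $\cD_k$ has a purification on these
$q$ qubits, so $\cD_k\subset\Phi(\bbR^K)$.

\textbf{(ii) The hidden layers.} Take $L$ from Eq.~\eqref{eq:L} and an integer
$B\ge8\pi K/\eps$. Let $y$ be the MLP of Lemma~\ref{lem:stairs} for the
variable $x$ of Eq.~\eqref{eq:x}, with $\delta=1/B\le\eps/4$. It does not
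depend on $Q$.

\textbf{(iii) The output weights.} The masses
$a_i=\Pr[\lfloor2^Lx\rfloor=i]$, $0\le i<2^L$, are at most
$\Lambda2^{-L}\le(\eps/36)^D$. Lemmas~\ref{lem:geometry} and~\ref{lem:catalog}
give states $\rho_i\in\cD_k$ with
\begin{equation*}
\wone\Bigl(Q,\sum_ia_i\delta_{\rho_i}\Bigr)\le\eps/2 .
\end{equation*}
Write $\rho_i=\Phi(\bm\vartheta_i)$ with $\bm\vartheta_i\in[0,1)^K$. Define
$\omega_j$ by Eq.~\eqref{eq:omega} from the $j$th coordinates of these vectors.

\textbf{(iv) The coupling.} Pair $\Phi(y\bm\omega)$ with $\rho_i$, where
$i=\lfloor2^Lx\rfloor$. Outside an event of probability $\eps/4$ we have
$|y-B^i|\le1/B$. Then, by Eq.~\eqref{eq:digit}, every angle is within $2/B$ of
its intended value modulo one. By Eq.~\eqref{eq:lip}, the paired states are
within $2\pi K/B\le\eps/4$. The coupling costs at most $\eps/2$, and the
triangle inequality gives error at most $\eps$. Each hidden layer has five
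neurons and at most $30$ weights, and the output layer has at most $6K\le48D$
weights. This proves (a).

\textbf{(v) The lower bound.} Fix $u$ and $\kappa$ as in
Eq.~\eqref{eq:dominate}. After deleting unused ancillas, a circuit with at most
$G$ gates acts on at most $n+2G$ qubits. There are therefore
$2^{O(s\log s)}$ layouts, even if CNOTs may join any two qubits. For each
layout, apply Lemma~\ref{lem:entropy} with $\delta=\eps/\kappa$ and keep one
network from each class. A layout without rotations contributes a single law.
For the family $\cG$ of all maps $\Phi\circ f$ under consideration, this gives
an $(\eps/\kappa)$-net of $\{g_\#u\}$ whose cardinality has logarithm at most
$C_r2^Ns^2\log(s/\eps)$. By Lemmas~\ref{lem:geometry} and~\ref{lem:targets},
\begin{equation*}
\frac1{32\kappa}\Bigl(\frac{c_0}{64\eps}\Bigr)^D-1
\le C_r2^Ns^2\log(s/\eps),
\end{equation*}
which implies Eq.~\eqref{eq:NG}.

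To obtain Eq.~\eqref{eq:lower}, take $N=G=S_\relu(\eps)$. We may assume that
this number is at most $D\log(1/\eps)$. Then $s\le3D\log(1/\eps)$, and it
suffices to take logarithms in Eq.~\eqref{eq:NG}. The last assertion of the
theorem follows from (a), (b), and $k2^n/2\le D\le2k2^n$.
\end{proof}

\subsection{Other Circuits, Priors, and Activations}\label{sec:ext}

The upper bound uses only the range of the circuit and a covering estimate. It
therefore applies to any ansatz.

\begin{corollary}[Ensembles over a given ansatz]\label{cor:ansatz}
Fix any circuit with $K\ge2$ rotations, a regular prior, an admissible
activation, and $\eps\in(0,1)$. One MLP $y$ of width five with
\begin{equation}
\bigl\lceil K\log(12K/\eps)+\log\Lambda\bigr\rceil+1
\end{equation}
hidden layers suffices to approximate every probability measure on
$\Phi(\bbR^K)$ to error $\eps$, with angles $y(\bz)\bm\omega$ and
$\bm\omega\in[0,1)^K$.
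\end{corollary}

\begin{proof}
By Eq.~\eqref{eq:lip}, a grid of angles gives a cover of $\Phi(\bbR^K)$ by
$\lceil\pi K/(2t)\rceil^K\le(3K/t)^K$ balls of radius $t\le1$. Repeat steps
(ii)--(iv), using Lemma~\ref{lem:catalog} with $A=3K$ and exponent $K$.
\end{proof}

Thus every distribution over the states of a polynomial-size
hardware-efficient ansatz has an LPQC of size
$\operatorname{poly}(n)\log(1/\eps)$.

Two further cases follow at once. For a Gaussian or Gaussian-mixture prior,
condition on $|z_1|\le R$ with $R=O(\sqrt{\log(1/\eps)})$. This changes the
ensemble by at most $\eps/2$ and gives $\Lambda=O(R)$, so the size is still
$O(D\log(1/\eps))$ for small $\eps$. For an arbitrary bounded, continuous,
nonconstant activation, as allowed in Ref.~\cite{lpqc}, one-hidden-layer
networks are dense in the continuous functions on a compact set~\cite{hornik}.
They can thus approximate our ReLU network $y$ uniformly on the support of a
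regular prior. Part (a) then holds with the same circuit and the same $K$
target-dependent numbers, but without the bound on the size of $y$. In
particular, it contains Theorem~1 of Ref.~\cite{lpqc}.

\section{Finite-Precision Implementation}\label{sec:bits}

The weights in Theorem~\ref{thm:main}(a) have very many digits. Say that a
weight has $b$ bits if it lies in $2^{-b}\bbZ\cap[-2^b,2^b]$. Define
$S_{\sigma,b}(\eps)$ in the same way as $S_\sigma(\eps)$, but allowing only
weights of $b$ bits.

\begin{theorem}[Size versus word length]\label{thm:bits}
Fix $n$, $k$, and a regular prior. There are constants $c,C,\eps_0>0$ such
that, for $\sigma\in\{\tanh,\relu\}$, all $\eps\le\eps_0$, and all integers
$b\ge C\log(1/\eps)$,
\begin{equation}\label{eq:bits}
c\,\frac{\eps^{-D}}{b}\le S_{\sigma,b}(\eps)
\le C\Bigl(\log\frac1\eps+\frac{\eps^{-D}}{b}\Bigr).
\end{equation}
The lower bound holds for every continuous activation. Hence
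$S_{\sigma,b}(\eps)=\Theta(\eps^{-D}/b)$ for both activations whenever, in
addition, $b\le\eps^{-D}/\log(1/\eps)$. For ReLU, the upper bound is of optimal
order for all $b\ge C\log(1/\eps)$.
\end{theorem}

\begin{proof}[Proof sketch]
Storing $\eps^{-D}$ angles to accuracy $\eps$ would lose a factor
$\log(1/\eps)$. We avoid this loss in three steps.
\begin{enumerate}
\item \emph{Small corrections} (Sec.~\ref{sec:correct}): the circuit becomes a
sequence of $O(\log(1/\eps))$ blocks. Block $\ell$ moves the state by
$O(2^{-\ell})$ and needs its angles only to constant accuracy.
\item \emph{Short words} (Sec.~\ref{sec:words}): a table of such angles is
packed into weights that hold $\Theta(b)$ entries each.
\item \emph{Coarse-to-fine tables} (Sec.~\ref{sec:bitsproof}): after the target
is ordered along a space-filling curve, the early blocks can use shorter
tables. The lengths form a geometric series with sum $O(\eps^{-D})$.
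\end{enumerate}
The lower bound is a count based on Lemma~\ref{lem:targets}.
\end{proof}

\subsection{Small Corrections from Coarse Angles}\label{sec:correct}

Let $U(\bth)$ be the circuit of Theorem~\ref{thm:main}(a), with $q$ qubits and
$K$ angles. For $\ell\ge1$ define
\begin{equation}
\Gamma_\ell(\bth):=U(\bth)\,e^{2\pi i2^{-\ell}\ket0\bra0}\,U(\bth)^\dagger .
\end{equation}
This is a selective phase shift of the kind used in fixed-point
search~\cite{grover}. Expanding $\ket0\bra0$ as $2^{-q}$ times the sum of all
Pauli-$Z$ strings writes the middle factor, up to phase, in terms of CNOTs and
rotations $R_z(-2^{1-\ell-q})$. The number of gates in $\Gamma_\ell$ therefore
depends only on $q$. Put $s_\ell=\sin(\pi2^{-\ell})$, so that
$2^{1-\ell}\le s_\ell\le\pi2^{-\ell}$.

\begin{lemma}[Correction blocks]\label{lem:block}
For every pure state $\chi$, the states $\Gamma_\ell(\bth)\chi$ fill exactly
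the closed ball of radius $s_\ell$ around $\chi$ in the space of pure states.
Moreover,
\begin{equation}\label{eq:blocklip}
\norm{\Gamma_\ell(\bth)-\Gamma_\ell(\bth')}
\le2\pi s_\ell\sum_{j}\operatorname{dist}(\theta_j-\theta_j',\bbZ).
\end{equation}
\end{lemma}

\begin{proof}
With $\ket\varphi=U(\bth)\ket0$ we have
\begin{equation*}
\Gamma_\ell(\bth)=I+(e^{2\pi i2^{-\ell}}-1)\ket\varphi\bra\varphi,
\end{equation*}
and the coefficient has modulus $2s_\ell$. The operator-norm distance between
two rank-one projectors equals their trace distance. So
Eq.~\eqref{eq:blocklip} follows from Eq.~\eqref{eq:lip}.

For $p=|\langle\varphi|\chi\rangle|^2$ the same formula gives
$|\langle\chi|\Gamma_\ell\chi\rangle|^2=1-4p(1-p)s_\ell^2$, that is,
$\Delta(\chi,\Gamma_\ell\chi)=2\sqrt{p(1-p)}\,s_\ell$. Since $\varphi$ is
arbitrary, this distance takes exactly the values in $[0,s_\ell]$. For the same
reason, the set of reachable states is invariant under all unitaries that fix
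$\chi$. These unitaries act transitively on the pure states at any given
distance from $\chi$.
\end{proof}

\subsection{Lookup with Short Words}\label{sec:words}

A \emph{table of order $L'$} assigns an element of $\bbR/\bbZ$ to each dyadic
subinterval of $[0,1)$ of length $2^{-L'}$.

\begin{lemma}[Packing tables into words]\label{lem:words}
Let $\sigma\in\{\tanh,\relu\}$, let $B\ge2$ be a power of two, and let
$0\le j\le L$ and $v\ge L+2$ be integers. Every table of order between $j$ and
$L$ has a \emph{stored version} of the same order, determined by the table,
$j$, and $B$, whose entries differ from the original ones by at most $1/B$.

For any nonempty finite list of such tables, of orders $L_a'$, there is an MLP
with $O(j+\sum_a2^{L_a'-j})$ neurons and nonzero weights, each weight of
$O(2^j\log B+v)$ bits, with the following property. If $x\in[0,1]$ has distance
at least $2^{-v}$ from $2^{-L-1}\bbZ$, then output $a$ is within $2^{-v}$,
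modulo one, of the stored entry of table $a$ at $x$.
\end{lemma}

\begin{proof}
\emph{Step 1: The stored version.} Put $i=\lfloor2^jx\rfloor$ and
$x_j=2^jx-i$. For a table of order $L'$ let $J=2^{L'-j}$. The interval
containing $x$ is specified by the pair $(i,w)$ with $w=\lfloor Jx_j\rfloor$.
For each $0\le w<J$, pack the $2^j$ entries with second index $w$ into a number
$\omega_w$ by Eq.~\eqref{eq:omega}. The stored entry is
$\omega_wB^i\bmod1$, and Eq.~\eqref{eq:digit} gives its accuracy.

Define
\begin{equation*}
\iota_w=\ind[x_j>w/J]-\ind[x_j>(w+1)/J].
\end{equation*}
The desired output is $\sum_w\omega_w\iota_wB^i$. It suffices to compute each
$\iota_wB^i$ to error $2^{-v-L}$. By the assumption on $x$, the arguments of
these steps, and of the steps that extract the first $j+1$ binary digits, are
at least $2^{-v}$ away from their thresholds.

\emph{Step 2: ReLU.} Take $T=2^vB^{2^j}$. Then Eq.~\eqref{eq:relu} is exact, so
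the network of Lemma~\ref{lem:stairs}, with $j$ in place of $L$, computes $B^i$
and $x_j=(x_{j+1}+\beta_{j+1})/2$ exactly. One more layer copies $B^i$ and
computes the steps in all the $\iota_w$. A last layer computes
$\iota_wB^i=(B^i-T(1-\iota_w))_+$.

\emph{Step 3: $\tanh$.} Let $T$ be the least power of four with
$\log T\ge C_0(2^j\log B+v)$, for a large absolute constant $C_0$. One neuron
computes the logistic function $\varsigma(t)=(1+\tanh(t/2))/2$. We have
\begin{align*}
|\varsigma(Tt)-\ind[t>0]|&\le e^{-T|t|}\le1/T &&(|t|\ge2^{-v-1}),\\
|T\tanh(t/T)-t|&\le|t|^3/T^2\le1/T &&(|t|\le2^v).
\end{align*}
Use these neurons for steps and for copying. Run the recursion
$x_\ell=2x_{\ell-1}-\beta_\ell$ for $j$ layers, carrying a copy of $x$. The
error $e_\ell$ in $x_\ell$ obeys $e_\ell\le2e_{\ell-1}+3/T$. By induction
$e_\ell\le3\cdot2^\ell/T\le2^{-v-1}$, so all steps keep the required margin.
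One more layer copies $i=2^jx-x_j$ and computes the $\iota_w$, all with error
$O(4^j/T)$.

The last layer computes
\begin{equation}\label{eq:tanhfeature}
\sqrt T\,\varsigma\bigl(i\ln B-(\tfrac32-\iota_w)\ln T\bigr).
\end{equation}
We have $0\le\varsigma(t)\le e^t$ and $e^t-\varsigma(t)\le e^{2t}$. With exact
inputs, Eq.~\eqref{eq:tanhfeature} is thus within $B^{2i}/\sqrt T$ of
$\iota_wB^i$. Round $\ln B$ and $\ln T$ to multiples of $1/T$. Since
$\varsigma$ is $1$-Lipschitz, this rounding and the input errors add
$O(4^j\ln T/\sqrt T)$. The total is at most $2^{-v-L}$ if $C_0$ is large.

In both constructions the initial layers have $O(j+1)$ weights and are shared
by all tables, and a table adds $O(J)$ neurons and weights. After consecutive
affine maps are merged, all weights have $O(\log T)$ bits.
\end{proof}

\subsection{Proof of the Trade-off}\label{sec:bitsproof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
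Implied constants may depend on $n$, $k$, and $r$, but not on $Q$. Let $H\ge1$
and $0\le j\le DH$ be integers, to be chosen in step (iv).

\textbf{(i) Ordering the target.} We compose a space-filling curve with a
quantile function, as in Refs.~\cite{hilbert,huang}.
Appendix~\ref{appx:geometry} exhibits a $D$-dimensional sphere of state vectors
that contains a purification of every state in $\cD_k$. Spherical coordinates
map $[0,1]^D$ onto it in a Lipschitz way, and there is a $(1/D)$-H\"older
surjection $[0,1]\to[0,1]^D$~\cite{milne}. Their composition is a curve
$\gamma$ of pure states whose reduced states exhaust $\cD_k$, with
$\Delta(\gamma(t),\gamma(t'))^D=O(|t-t'|)$.

At a cost of $2^{-H}$ in $\wone$, we may assume that $Q$ has finite support.
Choose a parameter value $t$ for each atom. Since the law of $x$ has no atoms,
some nondecreasing step function $\tau(x)$ takes these values with the
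probabilities prescribed by $Q$. The reduced state of
$\psi(x):=\gamma(\tau(x))$ then has law $Q$. Because $\tau$ is monotone, every
partition of $[0,1)$ into intervals $I$ satisfies
\begin{equation}\label{eq:variation}
\sum_I(\diam\psi(I))^D=O(1).
\end{equation}

\textbf{(ii) Choosing the tables.} The circuit is
$\Gamma_H(\bth_H)\cdots\Gamma_1(\bth_1)$. The angles $\bth_\ell$ come from $K$
tables of order
\begin{equation}
L_\ell:=\max\bigl\{j,\;DH-\lfloor(H-\ell)/2\rfloor\bigr\}.
\end{equation}
Call the dyadic intervals of length $2^{-L_\ell}$ the cells of level $\ell$,
and fix a point $x_I$ in each cell $I$. The partitions are nested because
$L_\ell$ is nondecreasing. Use Lemma~\ref{lem:words} with $L=DH$, $v=L+H+2$,
and the least power of two $B\ge40K$.

Let $\chi_\ell(x)$ be the state after $\ell$ blocks when the stored angles are
used, with $\chi_0=\ket0$. We choose the tables level by level. Once the levels
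below $\ell$ are fixed, $\chi_{\ell-1}$ is known and is constant on each cell
$I$ of level $\ell$. If $\Delta(\chi_{\ell-1}(x_I),\psi(x_I))\le s_\ell$, call
$I$ \emph{corrected}, and enter angles for which $\Gamma_\ell$ maps
$\chi_{\ell-1}(x_I)$ to $\psi(x_I)$. They exist by Lemma~\ref{lem:block}. On
all other cells enter zero. The stored versions of these tables define
$\chi_\ell$. By Eq.~\eqref{eq:blocklip}, every $x$ in a corrected cell $I$
satisfies
\begin{equation}\label{eq:corrected}
\Delta\bigl(\chi_\ell(x),\psi(x_I)\bigr)\le2\pi s_\ell K/B\le2^{-\ell-1}.
\end{equation}

\textbf{(iii) The error.} Call a cell $I$ of level $\ell$ \emph{good} if
$\diam\psi(I)\le2^{-\ell-1}$, and \emph{bad} otherwise. We claim that if $I$
and all cells of earlier levels containing it are good, then
\begin{equation}\label{eq:track}
\Delta\bigl(\chi_\ell(x),\psi(x)\bigr)\le2^{-\ell}\qquad(x\in I).
\end{equation}
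For $\ell=0$ and $I=[0,1)$ this is trivial. If it holds at level $\ell-1$, then
$I$ is corrected because $2^{1-\ell}\le s_\ell$. Equation~\eqref{eq:corrected}
and the goodness of $I$ then give Eq.~\eqref{eq:track}.

If all cells containing $x$ are good, the final error at $x$ is thus at most
$2^{-H}$. Suppose that the first bad cell containing $x$ has level $\ell$.
Block $i$ moves any state by at most $s_i$, so the final error is at most
\begin{equation*}
2^{1-\ell}+\sum_{i\ge\ell}s_i\le9\cdot2^{-\ell}.
\end{equation*}
By Eq.~\eqref{eq:variation}, there are $O(2^{D\ell})$ bad cells of level
$\ell$. Their total probability is
$O(2^{D\ell-L_\ell})=O(2^{-(D-1/2)(H-\ell)})$. Hence
\begin{align*}
\bbE\,\Delta(\chi_H,\psi)
&\le2^{-H}+O(2^{-H})\sum_{\ell=1}^H2^{-(D-\frac32)(H-\ell)}\\
&=O(2^{-H}),
\end{align*}
where we used $D\ge2$.

The inputs excluded in Lemma~\ref{lem:words} have probability at most
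$\Lambda2^{L+2-v}=\Lambda2^{-H}$. On the other inputs, the computed angles are
within $2^{-v}$ of the stored ones. By Eq.~\eqref{eq:blocklip} and
$\sum_\ell s_\ell\le\pi$, this changes the final state by $O(2^{-v})$. Tracing
out the ancillas does not increase $\Delta$. The generated ensemble is
therefore within $O(2^{-H})$ of $Q$.

\textbf{(iv) Size and word length.} Take $H=\log(1/\eps)+O(1)$ so that the
error is at most $\eps$. The circuit has $O(H)$ gates. Each table is read
twice, once with a minus sign for $U^\dagger$, and the constant angles are
biases of $O(H)$ bits. The size is
\begin{equation*}
O\Bigl(H+j+\sum_{\ell=1}^H2^{L_\ell-j}\Bigr)=O\bigl(H+2^{DH-j}\bigr).
\end{equation*}
The word length is at most $C_1(2^j+H)$ for a constant $C_1$. If $C$ is large,
then $b\ge2C_1H$. Choose the largest $j\le DH$ with $2C_12^j\le b$. Then all
weights have $b$ bits, and either $j=DH$ or $2^j>b/(4C_1)$. Since
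$2^{DH}=O(\eps^{-D})$, this proves the upper bound.

\textbf{(v) The lower bound.} An LPQC of size at most $S$ is specified by its
list of gates and by the position and value of each nonzero weight. There are
thus $2^{O(S(b+\log(S+2)))}$ of them. Their laws under the density $u$ of
Eq.~\eqref{eq:dominate} form a net of radius zero. For
$S=S_{\sigma,b}(\eps)$ and small $\eps$, Lemmas~\ref{lem:geometry}
and~\ref{lem:targets} give $S(b+\log(S+2))=\Omega(\eps^{-D})$. Either
$S\ge\eps^{-D}$ or $\log(S+2)=O(b)$, and in both cases the lower bound follows.
For the last assertion of the theorem, combine it with Eq.~\eqref{eq:lower}.
\end{proof}

\section{Related Works and Discussion}\label{sec:discussion}

The model and its qualitative universality are due to Ref.~\cite{lpqc}. For
pure states, the projected-ensemble construction of Ref.~\cite{mpe} is
quantitative, with a catalog of $O(n2^n)(2/\eps)^{2^{n+1}-2}$ states. In
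classical generative modeling, Yang, Li, and Wang~\cite{yang} obtain
Wasserstein error $\eps$ in dimension $D$ with $O(\eps^{-D})$ ReLU weights.
Quantized generators and their relation to metric entropy are studied in
Refs.~\cite{perek,riegler}. Huang \emph{et al.}~\cite{huang} show that a fixed
ReLU layer must be iterated $\Theta(\eps^{-D})$ times, even with arbitrary real
weights. All these costs are polynomial in $1/\eps$, whereas the size in
Theorem~\ref{thm:main} is logarithmic.

The closest technique comes from function approximation. Storing data in the
digits of a weight goes back at least to the bit extraction of
Ref.~\cite{bmm}. Yarotsky and Zhevnerchuk~\cite{yz} combine ReLU with a
periodic activation and approximate H\"older functions uniformly with
$O(\log^2(1/\eps))$ weights, only one of which depends on the target. The
number of bits they estimate for that weight exceeds the metric entropy by a
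factor $\log(1/\eps)$. Shen, Yang, and Zhang~\cite{syz} read digits with floor,
exponential, and periodic step activations. Our lookup is an instance of this
idea, with the gates providing the periodicity. For specially designed
activations, recent work obtains optimal bit complexity at fixed
size~\cite{cheng} and sharp trade-offs between width and
precision~\cite{lsyz}. Theorem~\ref{thm:bits} gives a sharp trade-off for
distributions with ordinary $\tanh$ or ReLU neurons, and it is the correction
blocks that remove the logarithmic loss.

On the negative side, Yarotsky~\cite{yarotsky} proves that a fixed-size network
with piecewise polynomial neurons and a single transcendental layer cannot
approximate all continuous functions. That statement concerns function values,
and very different maps can generate the same law.
Lemma~\ref{lem:entropy} works with laws and is quantitative. It leads to
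Eq.~\eqref{eq:NG}, in which neurons enter exponentially and gates only
polynomially. For example, a universal ReLU LPQC with at most
$\frac12D\log(1/\eps)$ neurons needs at least $\eps^{-D/4+o(1)}$ gates when $n$
is fixed.

These results concern representation, and we make no claim about training. The
saving in size comes from the periodicity of rotations and is not a quantum
computational advantage. Size also does not measure the cost of arithmetic on
long words, which includes reducing an angle modulo one before a device applies
it. Theorem~\ref{thm:bits} shows that the product of size and word length
cannot fall below the order $\eps^{-D}$.

Three questions remain open. For $\tanh$ with words much longer than
$\eps^{-D}/\log(1/\eps)$ bits, we have not proved that logarithmic size is
necessary. For ReLU with $G=\eps^{-o(1)}$ gates and fixed $n$, the optimal
number of neurons lies between $1-o(1)$ and $5+o(1)$ times $D\log(1/\eps)$, and
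the exact constant is unknown. Finally, we have not determined how the
constants in Theorem~\ref{thm:bits} depend on $n$.

\appendix

\section{Covering and Packing States of Bounded Rank}\label{appx:geometry}

We prove Lemma~\ref{lem:geometry}. Here $\norm\cdot_2$ is the Hilbert--Schmidt
norm and $\norm\cdot$ is the operator norm.

\emph{Covering.---}
Every $\rho\in\cD_k$ equals $AA^\dagger$ for a $2^n\times k$ matrix $A$ with
$\norm A_2=1$. Read as a vector, $A$ is a purification of $\rho$. By the QR
decomposition of $A^\dagger$, we may take $A_{ij}=0$ for $j>i$ and $A_{ii}$
real. Such matrices form a real vector space of dimension $2k2^n-k^2=D+1$, and
$A$ lies on its unit sphere. On this sphere
$\Delta(AA^\dagger,A'A'^\dagger)\le\norm{A-A'}_2$.

A maximal $t$-separated subset of the sphere is a $t$-net. The open balls of
radius $t/2$ around its points are disjoint and lie in the shell between the
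radii $1\pm t/2$. For $t\le1$ their number is at most
\begin{equation*}
\frac{(1+\frac t2)^{D+1}-(1-\frac t2)^{D+1}}{(t/2)^{D+1}}
\le2(D+1)\Bigl(\frac3t\Bigr)^D .
\end{equation*}
This is at most $(9/t)^D$, because $2(D+1)\le3^D$ for $D\ge2$.

\emph{Packing.---}
Let $V$ be the real space of Hermitian $2^n\times2^n$ matrices
\begin{equation*}
X=\begin{pmatrix}X_1&X_2^\dagger\\X_2&0\end{pmatrix},\qquad\Tr X_1=0,
\end{equation*}
where $X_1$ has size $k\times k$. If $k=2^n$, only $X_1$ is present. The
dimension of $V$ is $D$. For $\norm X\le\frac12$ put
\begin{equation*}
\tilde\rho=\begin{pmatrix}I+X_1&X_2^\dagger\\
X_2&X_2(I+X_1)^{-1}X_2^\dagger\end{pmatrix},
\qquad\rho=\frac{\tilde\rho}{\Tr\tilde\rho}.
\end{equation*}
The Schur complement of the positive definite block $I+X_1$ vanishes, so
$\tilde\rho$ is positive semidefinite of rank $k$. Its lower right block has
rank at most $k$ and norm at most $\frac12$, so $k\le\Tr\tilde\rho\le3k/2$.

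Let $a\in[\frac23,1]$ be the trace of the upper left block of $\rho$. Then
$\tilde\rho=k\rho/a$. For two such matrices we have
$|a-a'|\le\norm{\rho-\rho'}_1$, and hence
\begin{equation*}
\norm{\tilde\rho-\tilde\rho'}_1
\le k\bigl(\tfrac32+\tfrac94\bigr)\norm{\rho-\rho'}_1
\le8k\,\Delta(\rho,\rho').
\end{equation*}
The matrix $X-X'$ is obtained from $\tilde\rho-\tilde\rho'$ by subtracting its
lower right block, which at most doubles the trace norm. Thus
\begin{equation}\label{eq:chart}
\norm{X-X'}_1\le16k\,\Delta(\rho,\rho').
\end{equation}

Let $\mathbb{B}_1,\mathbb{B}_2,\mathbb{B}_\infty$ be the unit balls in $V$ of
the trace, Hilbert--Schmidt, and operator norms. Let $w$ be the mean of
$\norm X$ over the boundary sphere of $\mathbb{B}_2$. We use two standard
facts~\cite{aubrun}. First, a standard Gaussian vector in the space of
Hermitian $2^n\times2^n$ matrices has expected operator norm $O(2^{n/2})$.
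Second, Urysohn's inequality says that, for a convex body $\mathbb{K}$, the
ratio $(\vol\mathbb{K}/\vol\mathbb{B}_2)^{1/D}$ is at most the spherical mean
of the support function of $\mathbb{K}$.

A standard Gaussian vector $g$ in $V$ is a conditional expectation of one in
the whole Hermitian space. Jensen's inequality therefore gives
$\bbE\norm g=O(2^{n/2})$. Also $\bbE\norm g_2\ge\sqrt{D/2}\ge\sqrt{k2^n}/2$,
and so $w=\bbE\norm g/\bbE\norm g_2=O(k^{-1/2})$. The support function of
$\mathbb{B}_1$ is at most $\norm\cdot$, which gives
$\vol\mathbb{B}_1\le w^D\vol\mathbb{B}_2$. In polar coordinates,
$\vol\mathbb{B}_\infty/\vol\mathbb{B}_2$ is the spherical mean of
$\norm X^{-D}$, which is at least $w^{-D}$ by Jensen's inequality.

Take a maximal subset of $\frac12\mathbb{B}_\infty$ whose points are at least
$16kt$ apart in trace norm. The trace-norm balls of radius $16kt$ around its
points cover $\frac12\mathbb{B}_\infty$, so their number is at least
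\begin{equation*}
\frac{\vol(\frac12\mathbb{B}_\infty)}{\vol(16kt\,\mathbb{B}_1)}
\ge(32ktw^2)^{-D}\ge(c_0/t)^D .
\end{equation*}
By Eq.~\eqref{eq:chart}, the corresponding states are at pairwise distance at
least $t$. \qed

\section{The State-Preparation Circuit}\label{appx:circuit}

We prove Lemma~\ref{lem:circuit}, following Refs.~\cite{mottonen,sbm}. Every
state of $j+1$ qubits can be written as
\begin{equation*}
\sum_{a\in\{0,1\}^j}c_a\ket a\otimes R_z(\beta_a)R_y(\alpha_a)\ket0,
\end{equation*}
where $(c_a)$ is a state of $j$ qubits. By induction, every state of $q$ qubits
is prepared up to phase by applying two multiplexed rotations
$\sum_a\ket a\bra a\otimes R(\alpha_a)$ to qubit $j+1$, for $j=0,\dots,q-1$.
Here $R$ is $R_y$ for the first and $R_z$ for the second.

Let $\mathsf{M}_p(\alpha)$ be such a rotation, controlled by the $p$ qubits
that immediately precede the target. Let $\mathsf{C}_p$ be the CNOT from the
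farthest of them to the target, and let $\alpha^0,\alpha^1$ be the lists of
angles for the two values of that qubit. Since $XR(\theta)X=R(-\theta)$,
\begin{equation*}
\mathsf{M}_p(\alpha)=
\mathsf{M}_{p-1}\bigl(\tfrac{\alpha^0+\alpha^1}2\bigr)\,\mathsf{C}_p\,
\mathsf{M}_{p-1}\bigl(\tfrac{\alpha^0-\alpha^1}2\bigr)\,\mathsf{C}_p .
\end{equation*}
Thus $\mathsf{M}_j$ has a fixed layout with $2^j$ rotations and $2^{j-p+1}$
copies of $\mathsf{C}_p$ for each $1\le p\le j$. Using $2(p-1)$ swaps, one copy
costs at most $6p$ nearest-neighbor CNOTs. So $\mathsf{M}_j$ has at most
\begin{equation*}
2^j+\sum_{p\ge1}6p\,2^{j-p+1}=25\cdot2^j
\end{equation*}
gates. Summing over the two axes and over $j<q$ gives $2(2^q-1)$ rotations and
at most $50\cdot2^q$ gates. \qed

\end{document}
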